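# Dictionary completion with sparse columns and matrix rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $(m+n)\times m$ matrix of rank $m$. To recover such a rectangular dictionary, Luh and Vu make it square by appending $n$ random columns. We ask how sparse these columns may be, and whether some dictionary is harder to complete than a set of coordinate vectors.

We show that none is, up to a factor $1-\varepsilon$ in the exponent. Suppose that the new entries are independent and take no value with probability greater than $1-\theta$, where $C_\varepsilon/n\le\theta\le1/2$. Then the completed matrix has corank at least $k$ with probability at most $\binom nk(1-\theta)^{(1-\varepsilon)kn}$. This holds for every $A$ and every $k$, with no further assumption on the entries.

The proof compares the chance that the rows span a given subspace with the chance of guessing that subspace without seeing the matrix. It uses neither nets nor a bound on the norm.

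## 1. Introduction

Let $A$ be a fixed $(m+n)\times m$ matrix of rank $m$, and let $B$ be a random $(m+n)\times n$ matrix. We consider the following problem.

<p align="center"><i>For the worst $A$, how likely is $[A\ B]$ to have corank at least $k$?</i></p>

The problem comes from dictionary learning. The algorithm of Spielman, Wang and Wright [17] recovers an invertible dictionary from its product with a sparse random matrix. Luh and Vu [11, Section 5] apply it to a rectangular dictionary $A$ by passing to $[A\ B]$, which must therefore be invertible. For discrete $B$ they rely on a result of Bourgain, Vu and Wood [3, Theorem 1.4].

Call a random matrix *$\theta$-random* if its entries are independent complex random variables, none of which has an atom of mass greater than $1-\theta$.

**Theorem 1.1** ([3]). *For every constant $\theta>0$ there is $c>0$ such that, for discrete $\theta$-random $B$ of sufficiently large size, $[A\ B]$ is singular with probability at most $(1-c)^n$.*

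The coefficient matrices in [11, 17] have density tending to zero, and it is natural to draw $B$ from the same model. Theorem 1.1 does not cover this choice. Even for random signs, it does not give the rate of failure.

One obstruction is easy to see. Let $A$ consist of the first $m$ coordinate vectors, and let each entry of $B$ vanish with probability $1-\theta$. Every zero row among the last $n$ lowers the rank, and the expected number of $k$-sets of such rows is $\binom nk(1-\theta)^{kn}$. We prove that no dictionary and no choice of distributions does substantially worse.

**Theorem 1.2.** *For every $\varepsilon>0$ there is $C>0$ with the following property. Let $C/n\le\theta\le1/2$ and $1\le k\le n$. For every $m$, every complex $(m+n)\times m$ matrix $A$ of rank $m$, and every $\theta$-random $(m+n)\times n$ matrix $B$,*
$$\mathbf P\big(\operatorname{corank}[A\ B]\ge k\big)\le\binom nk(1-\theta)^{(1-\varepsilon)kn}.$$

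Whenever the right side is at most $1$, the example above gives the same expression as a lower bound, with $1+\varepsilon$ in place of $1-\varepsilon$. Two consequences follow.

- Density $(1+o(1))\log n/n$ is the sharp threshold for completing an arbitrary dictionary. It depends only on the number of missing columns.
- If $\theta n/\log n\to\infty$, the worst-case probability of corank at least $k$ is $(1-\theta)^{(1+o(1))kn}$, uniformly in $k$.

Theorem 1.2 follows from its case $m=0$.

**Theorem 1.3.** *For $\varepsilon,C,\theta,k$ as above, every $\theta$-random $n\times n$ matrix $M$ satisfies*
$$\mathbf P(\operatorname{rank}M\le n-k)\le\binom nk(1-\theta)^{(1-\varepsilon)kn}.$$

Most earlier sharp results concern identically distributed entries. After [9, 19, 3], Tikhomirov [20] found the exponential rate of singularity for Bernoulli matrices of constant density; see Hu, Song and Wu [5] for recent finer asymptotics. Jain, Sah and Sawhney [8] found the rate for fixed $k$, and Song and Wang [16] for a range of growing $k$. Sparse Bernoulli matrices were treated by Basak and Rudelson [2], Litvak and Tikhomirov [10], and Huang [6]. These results do not apply to completion, because eliminating $A$ adds a matrix of uncontrolled norm.

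For entries with different laws in a fixed finite set, [3, Corollary 1.2] gives the base $\sqrt{1-\theta}$ when $k=1$. Hunter, Kwan, Sauermann and Sawhney [7] proved the bound $e^{-ckn}$ for sign matrices and all $k$. Polavarapu [13] obtained exponential rank bounds for independent real entries with bounded atoms. The bound $(1/2+o(1))^{kn}$ conjectured in [7] is contained in the endpoint $\theta=1/2$ of Theorem 1.3. Our point is that the sharp rate holds simultaneously for arbitrary laws, all coranks, and densities down to $C/n$.

Section 2 describes the method and reduces Theorem 1.3 to three lemmas. Sections 3 and 4 prove them, for small and for large corank. Section 5 returns to dictionaries.

## 2. The main ideas and lemmas

Fix $\varepsilon\le1/10$. We prove Theorem 1.3 with $6\varepsilon$ in place of $\varepsilon$. Put $\alpha=1-\theta$, so that $e^{-2\theta}\le\alpha\le e^{-\theta}$. By increasing $C$, we may take $n$ and $\theta n$ as large as we wish. The row space of $M$ is denoted by $W$.

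### 2.1. The standard reductions

We start with a Bernoulli decomposition, as in [1, 3].

**Lemma 2.1.** *A law on $\mathbb C$ with atoms at most $\alpha$ is a mixture of two-point laws with weights $\alpha$ and $\theta$.*

*Proof.* If some atom $z$ has mass at least $1/2$, pair $z$ with a sample conditioned to differ from $z$. Otherwise, order $\mathbb C$ by a Borel injection into $\mathbb R$ and let $Q$ be the quantile function. For $U$ uniform in $(0,1/2)$, the points $Q(U)$ and $Q(U+1/2)$ are distinct; give each weight $1/2$.

In both cases we obtain a mixture of two-point laws with weights in $[\theta,\alpha]$. Each of these is a mixture of the laws with weights $(\alpha,\theta)$ and $(\theta,\alpha)$ on the same points. ∎

By conditioning, we may thus assume that $M_{ij}=a_{ij}+b_{ij}x_{ij}$, where $a_{ij}$ and $b_{ij}\neq0$ are deterministic and the $x_{ij}$ are independent Bernoulli($\theta$) variables.

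Let $x\in\{0,1\}^n$ have independent Bernoulli($\theta$) coordinates, and let $x'$ be an independent copy. For $I\subset[n]$, let $x_I$ be the projection of $x$ to the coordinate subspace $\mathbb C^I$, and let $\mu_I$ be its law. An affine subspace $F$ of codimension $r$ in $\mathbb C^I$ has $r$ coordinates determined by the others. This gives Odlyzko's bound [12]:
$$\mu_I(F)\le\alpha^r.\tag{2.1}$$

For a fixed subspace $H\subset\mathbb C^n$, define
$$\rho_I(H)=\max_z\mathbf P(x_I\in z+H),\qquad t(H)=\max_{i,z}\mathbf P(\text{row }i\text{ of }M\text{ lies in }z+H).$$
We omit the index $I$ when $I=[n]$. Note that $\alpha^n\le\rho(H)\le\rho_I(H)$.

If $\dim W\le n-k$, then some $n-k$ rows span $W$. Conditioning on them gives
$$\mathbf P\big(\dim W\le n-k,\ t(W)\le\alpha^{(1-4\varepsilon)n}\big)\le\binom nk\alpha^{(1-4\varepsilon)kn}.\tag{2.2}$$
For larger $t(W)$, we pay a factor $n$ to fix a row $i$ attaining the maximum, and we divide column $j$ by $b_{ij}$. After this scaling, $t(W)=\rho(W)$. Accordingly, call $H$ *thick* if
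$$\dim H\le n-k\qquad\text{and}\qquad t(H)=\rho(H)>\alpha^{(1-4\varepsilon)n}.$$

### 2.2. New ingredients

The swapping method of Kahn, Komlós and Szemerédi [9], developed in [19, 3, 7], replaces rows by sparser random vectors. We use a form of it in which the replacements can be chosen adaptively.

**Lemma 2.2.** *For every fixed subspace $V$ of dimension $d$,*
$$\mathbf E\big[\mathbf 1\{W\text{ thick},\,V\subset W\}\,\rho(W)^{-d-k}\big]\le2^n.\tag{2.3}$$
*Let $\mathbf V$ be a random subspace independent of $M$, and define the score of $H$ as*
$$\mathbf E\big[\mathbf 1\{\mathbf V\subset H\}\,\rho(H)^{-\dim\mathbf V-1}\big].$$
*Then $W$ is thick and has score at least $G$ with probability at most $2^n/G$.*

*Proof.* On the event in (2.3), $W$ is spanned by $V$ and some $n-k-d$ rows. Fix their indices and condition on these rows. If the resulting space $H$ is thick, the other $d+k$ rows lie in it with probability at most $\rho(H)^{d+k}$. Summing over the indices proves (2.3). The second claim follows by averaging over $\mathbf V$, since $k\ge1$. ∎

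We therefore want a random procedure which finds vectors in $H$ more efficiently than the rows do. Its first step samples from a part of $H$ that is easy to span.

A *flat* in $\mathbb C^I$ is an affine subspace spanned by points of $\{0,1\}^I$. Its *direction* is the parallel linear subspace. A flat $F$ is *$\sigma$-stable* if every flat $F'\subset F$ satisfies
$$\mu_I(F')\le e^{-\sigma(\dim F-\dim F')}\mu_I(F).$$
We say *stable* when $\sigma=1/n$.

**Lemma 2.3.** *(a) For every subspace $H$ and every $I$, some coset of $H$ contains a $\sigma$-stable flat $F\subset\mathbb C^I$ with $\mu_I(F)\ge e^{-\sigma n}\rho_I(H)$.*

*(b) If $F$ is stable of dimension $d$, then $d+1$ independent samples from $\mu_I$ have affine span $F$ with probability at least $e^{-2n}\mu_I(F)^{d+1}$.*

*Proof.* For (a), maximize $\mu_I(F)e^{-\sigma\dim F}$ over the flats in a heaviest coset. For (b), condition all the samples to lie in $F$ and expose them in turn. They are affinely independent with probability at least
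$$\prod_{s\ge1}(1-e^{-s/n})=\exp\Big(-\sum_{j\ge1}\frac1{j(e^{j/n}-1)}\Big)\ge e^{-\pi^2n/6}.\qquad∎$$

Choose $0<\delta\le\varepsilon$ so that $(e/(\varepsilon\delta))^\delta\le e^{\varepsilon^2/4}$. Call $H$ *spread* if, whenever $|T|\le\delta n$, the images of the coordinate vectors $e_j$, $j\notin T$, span a space of dimension greater than $\varepsilon k$ in $\mathbb C^n/H$. Scaling the columns preserves this property.

**Lemma 2.4.** $\mathbf P(\dim W\le n-k,\ W\text{ not spread})\le2\binom nk\alpha^{(1-5\varepsilon)kn}$.

**Lemma 2.5.** *There is $\beta=\beta(\varepsilon)>0$ such that $\mathbf P(W\text{ thick and spread})\le e^{-n}\alpha^{kn}$ for $k\le\beta n$.*

**Lemma 2.6.** *Fix $\beta>0$. If $C$ is large enough and $k\ge\beta n$, then $\mathbf P(W\text{ thick})\le e^{-n}\alpha^{(1-3\varepsilon)kn}$.*

*Proof of Theorem 1.3.* Add the bounds in (2.2) and Lemma 2.4 to $n$ times the bound in Lemma 2.5 or 2.6. The total is at most
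$$4\binom nk\alpha^{(1-5\varepsilon)kn}\le\binom nk\alpha^{(1-6\varepsilon)kn}.\qquad∎$$

The main work is in Lemma 2.5. If deleting a few coordinates raises $\rho$ substantially, sampling the remaining coordinates already gives a high score. Otherwise we can learn nearly all of $H$ on most coordinates. We then use this knowledge to guess the missing relations from short lists.

## 3. Small corank: proofs of Lemmas 2.4 and 2.5

### 3.1. Sparse kernel vectors

*Proof of Lemma 2.4.* Put $\ell=\lceil(1-\varepsilon)k\rceil$. The images of the $e_j$, $j\notin T$, have rank $\dim\ker M-\dim(\ker M\cap\mathbb C^T)$. So on the event in question, some $T$ with $|T|\le\delta n$ satisfies $\dim(\ker M\cap\mathbb C^T)\ge\ell$.

Suppose that $\theta k\ge\varepsilon/4$. Some $\ell$ columns in $T$ lie in the span of the remaining columns in $T$. By (2.1), the probability is at most
$$(2e/\delta)^{\delta n}\alpha^{\ell(1-\delta)n}\le\alpha^{(1-3\varepsilon)kn}.$$

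Now suppose that $\theta k<\varepsilon/4$, and put $s_0=\lfloor\varepsilon/\theta\rfloor$, so that $\theta s_0\ge3\varepsilon/4$. After shrinking $T$, some kernel vector has support exactly $T$, where $\ell\le s:=|T|\le\delta n$.

A linear form in $s$ independent Bernoulli($\theta$) variables, with nonzero coefficients, avoids any given value with probability at least $(1-\varepsilon)\theta\min(s,s_0)$. Indeed, conditioning reduces this to $s\le s_0$. The value zero is then avoided when exactly one variable equals $1$, and every other value is avoided when all the variables vanish.

Fix $T$ and expose the rows, restricted to $T$, one at a time. As long as a kernel vector with support $T$ remains, the next row raises the rank with at least the above probability. If $X$ is the final rank and $E_T$ is the event that such a vector survives, then
$$\mathbf P(E_T)\le\varepsilon^{-s}\,\mathbf E[\varepsilon^X\mathbf 1_{E_T}]\le\varepsilon^{-s}e^{-(1-2\varepsilon)\theta n\min(s,s_0)}.$$

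The sets with $s>s_0$ contribute at most $(e/(\varepsilon\delta))^{\delta n}e^{-\varepsilon n/2}\le e^{-\theta kn}$. The others contribute at most
$$\min\Big(1,\sum_{s\ge\ell}q^s\Big)\le(2q)^\ell,\qquad q=\frac{en}{\varepsilon\ell}e^{-(1-2\varepsilon)\theta n}.$$
As $\theta n$ is large,
$$(2q)^\ell\le\Big(\frac{4en}{\varepsilon k}\Big)^ke^{-(1-3\varepsilon)\theta kn}\le\binom nke^{-(1-4\varepsilon)\theta kn}.$$
Finally, $e^{-\theta}\le\alpha^{1-\varepsilon}$ because $\theta\le\varepsilon$. ∎

### 3.2. Approximate periods

The next lemma supplies one of the short lists. Its proof uses Halász's level sets [4] and the idea, from [7], of growing them in many independent directions at once.

**Lemma 3.1.** *Let $Y,Y'$ be independent copies of a finitely supported random vector in a complex vector space, and put $\varphi(z)=\mathbf P(Y-Y'=z)$. For $0<\eta\le1/40$ and an integer $g\ge1$, the set*
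$$\{z:\varphi(z)\ge(1-\eta)\varphi(0)\}$$
*is covered by a subspace of dimension less than $g$ and a set $\mathcal L$ of size at most $(C_0\eta)^{g/4}/\varphi(0)$. Here $C_0$ is absolute.*

*Proof.* Remove disjoint linearly independent $g$-tuples from the set for as long as possible, and let $\mathcal L$ be their union. The remainder spans fewer than $g$ dimensions. Assume that $\mathcal L\ne\emptyset$.

Identify the group generated by the support of $Y$ with $\mathbb Z^N$, and let $\hat f$ be the characteristic function of $Y$ on $\mathbb T^N$. Write $\|\cdot\|$ for the distance to $\mathbb Z$ and $|\cdot|$ for Haar measure. Put
$$\psi(t)=|\mathcal L|^{-1}\sum_{z\in\mathcal L}\|t\cdot z\|^2.$$
We have $\varphi(z)=\int|\hat f|^2\cos(2\pi t\cdot z)\,dt$ and $1-\cos2\pi u\ge8\|u\|^2$. Hence $\int|\hat f|^2\psi\le\eta\varphi(0)/8$. Since $|\hat f|\le1$, the set $S=\{\psi\le\eta/4\}$ has measure at least $\varphi(0)/2$.

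For one of our tuples, the average of $\|t\cdot z\|^2$ over $t\in S$ and $z$ in the tuple is at most $\eta/4$. So on at least half of $S$, at least $g_1=\lceil g/2\rceil$ of its members satisfy $\|t\cdot z\|\le\sqrt\eta$. By pigeonholing, a fixed set of $g_1$ members does so on a compact set $S'\subset S$ with $|S'|\ge2^{-g-2}\varphi(0)$.

These members define a surjective homomorphism $\mathbb T^N\to\mathbb T^{g_1}$ which sends $S'$ into the box $[-\sqrt\eta,\sqrt\eta]^{g_1}$. Let $D=\lfloor(10\eta)^{-1/2}\rfloor$, and let $S''$ be the $D$-fold sumset of $S'$. The fiber of $S''$ over $Du$ contains a translate of the fiber of $S'$ over $u$. Multiplication by $D$ is injective on the box, so $|S''|\ge D^{g_1}|S'|$.

Since $\sqrt\psi$ is subadditive, $\psi\le1/40$ on $S''$. There the average of $\cos(2\pi t\cdot z)$ over $\mathcal L$ is at least $1-2\pi^2/40>1/2$. Parseval's identity gives $|S''|\le4/|\mathcal L|$. Thus $|\mathcal L|\le2^{g+4}D^{-g/2}/\varphi(0)$. ∎

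### 3.3. Deleting coordinates

We begin the proof of Lemma 2.5. Put
$$K=1+\theta k,\qquad L=e^{c_1K},\qquad\gamma=e^{-c_3K}.$$
We shall choose large constants $c_1,c_2,c_3$ and then a small constant $\eta$, in this order. The constants $\beta$ and $C$ are chosen last. Since $K/(\theta n)\le1/C+\beta$, we may assume that
$$K/(\theta n)\ \text{ is sufficiently small in terms of }\varepsilon,\delta,c_1,c_2,c_3,\eta.\tag{3.1}$$
It suffices to bound the probability in Lemma 2.5 by $e^{-3Kn}$.

Our procedures will *guess* a bounded number of subsets of $[n]$ and integers in $[0,2^n]$, by choosing them uniformly at random. Requiring correct guesses costs a factor $e^{-O(n)}$, with an absolute implied constant.

Fix a thick spread subspace $H$, and write $\rho=\rho(H)$ and $\rho_I=\rho_I(H)$. Suppose first that $\rho_I\ge L\rho$ for some $I$ with $|I|\ge(1-2\varepsilon)n$. Lemma 2.3 gives a stable flat $F$ in a coset of $H$ with
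$$\mu_I(F)\ge L\rho/e\ge\alpha^{(1-4\varepsilon)n}.$$
By (2.1), its dimension $d$ is at least $2\varepsilon n$.

Guess $I$ and $d$, draw $d+1$ samples from $\mu_I$, and output the span of their differences. The score of $H$ is at least $e^{-O(n)}(L/e)^{2\varepsilon n}$. For large $c_1$, Lemma 2.2 shows that such subspaces have total probability at most $e^{-4Kn}$.

From now on we assume that
$$\rho_I\le L\rho\qquad\text{whenever }|I|\ge(1-2\varepsilon)n.\tag{3.2}$$

### 3.4. Bounding the codimension

**Lemma 3.2.** *Assume (3.2). Let $|I|\ge(1-\varepsilon)n$, and let $F\subset\mathbb C^I$ be a flat in a coset of $H$ with $\mu_I(F)\ge\rho/e$. Then $r=|I|-\dim F$ satisfies $\theta r\le c_2K$, where $c_2$ depends only on $\varepsilon$ and $c_1$.*

*Proof.* Split $I$ into $q\le3/\varepsilon$ blocks $I_a$ of size at most $\varepsilon n/2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the $r$-dimensional space normal to $F\cap\mathbb R^I$. Put $y_a=\Pi(x-x')_{I_a}$ and $s_a^2=\mathbf E|y_a|^2$. Then
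$$\sum_as_a^2=2\theta\alpha r\ge\theta r.$$

By Talagrand's inequality [18], a convex $1$-Lipschitz function of independent variables in $[-1,1]$ is subgaussian about its median, with an absolute constant. Apply this to $|y_a|$. For $a\ne b$, apply Hoeffding's inequality to $\langle y_a,y_b\rangle=\langle(x-x')_{I_a},y_b\rangle$, given $y_b$. For an absolute $C_1$ and every $u\ge1$, each of the $q^2$ inequalities
$$\big||y_a|-s_a\big|\le C_1u,\qquad|\langle y_a,y_b\rangle|\le C_1u|y_b|\quad(a\ne b)\tag{3.3}$$
fails with probability at most $e^{-u^2}$.

Now condition on $x_I,x'_I\in F$. By (3.2), the conditional law of $(x,x')$ on any two blocks has density at most $(eL)^2$ with respect to the original law. Take $u^2=\log(2q^2e^2L^2)$. Then some outcome of the conditioned pair satisfies all of (3.3).

For this outcome $\sum_ay_a=0$, and so
$$\sum_a|y_a|^2=-\sum_{a\ne b}\langle y_a,y_b\rangle\le C_1uq^{3/2}\Big(\sum_a|y_a|^2\Big)^{1/2}.$$
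Together with (3.3), this gives $\sqrt{\theta r}\le2C_1q^{3/2}u$. ∎

### 3.5. Guessing the row space

Put $g=\lfloor\varepsilon k\rfloor+1$, which is at most $\delta n/2$ by (3.1). Since $H$ is spread, we can greedily find a set $J$ with $\delta n/2\le|J|\le\delta n$ which is a disjoint union of $g$-tuples, each indexing coordinate vectors that are independent modulo $H$. Let $h=\lceil|J|/4\rceil$.

Define
$$\varphi_I(z)=\mathbf P(x_I-x'_I\in z+H),\qquad\kappa_I=\varphi_I(0).$$
For $j\notin I$,
$$\kappa_{I\cup\{j\}}=\kappa_I-2\theta\alpha\big(\kappa_I-\varphi_I(e_j)\big).$$
Start from $I=[n]\setminus J$, where $\kappa_I\le\rho_I\le L\rho$. While $\kappa_I>\gamma\rho$ and some $j\notin I$ has $\varphi_I(e_j)<(1-\eta)\kappa_I$, add $j$ to $I$. Each addition multiplies $\kappa_I$ by at most $1-\theta\eta$. By (3.1), the number of additions is at most
$$1+\frac{\log(L/\gamma)}{\theta\eta}\le|J|/4.$$
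At the end, $J'=[n]\setminus I$ has at least $3|J|/4$ elements, and one of the following holds:

**(i)** $\kappa_I\le\gamma\rho$;

**(ii)** $\kappa_I>\gamma\rho$, and $\varphi_I(e_j)\ge(1-\eta)\kappa_I$ for all $j\in J'$.

The procedure guesses $I$, $h$ and the alternative. It then performs three steps.

**Step 1.** Let $F\subset\mathbb C^I$ be a stable flat in a coset of $H$ with $\mu_I(F)\ge\rho/e$. Let $d$ be its dimension and $r=|I|-d$. Guess $d$, draw $d+1$ samples from $\mu_I$, and let $V$ be the span of their differences. With probability at least $e^{-O(n)}\rho^{d+1}$, the space $V$ is the direction of $F$.

**Step 2.** Let $y$ be the difference of two independent copies of $x_I-x'_I$. Call $V\subset H\cap\mathbb C^I$ *saturated* if
$$\mathbf P(y\in H\setminus V)\le\alpha^{6n}.$$
If $V$ is not saturated, adding a copy of $y$ enlarges it inside $H\cap\mathbb C^I$ with probability greater than $\alpha^{6n}$. At most $r$ enlargements are possible. Guess the number of copies of $y$, and add them to $V$. By Lemma 3.2, the result is saturated with probability at least
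$$e^{-O(n)}\alpha^{6nr}\ge e^{-O(n)-12c_2Kn}.$$

Saturation lets us use $V$ in place of $H$. Suppose that a coset of $H$ has mass $w$ under some law, and that its heaviest $V$-coset has mass $w'$. Two independent samples fall in this coset of $H$, but in different $V$-cosets, with probability at least $w(w-w')$. Therefore
$$w-w'\le\alpha^{6n}/w\quad\text{for the law of }x_I-x'_I,\qquad w-w'\le\alpha^{4n}/w\quad\text{for }\mu_I.\tag{3.4}$$
The second bound uses $\mathbf P(x_I=x_I')\ge\alpha^{2n}$.

**Step 3, alternative (i).** Let $\mathcal T$ be the set of $V$-cosets in $\mathbb C^I$ of $\mu_I$-mass at least $\rho/4$. The procedure obtains $\mathcal T$ by guessing its size and taking the heaviest cosets. Since $|\mathcal T|\rho^2/16\le\kappa_I$, we have $|\mathcal T|\le16\gamma/\rho$. By (3.4) and $\rho\ge\alpha^n$, every $H$-coset of $\mu_I$-mass at least $\rho/2$ contains a member of $\mathcal T$.

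Choose $z$ with $\mu(z+H)=\rho$. The random variable $\mu_I(z-x_{J'}+H)$ has mean $\rho$ and is at most $L\rho$. It is therefore at least $\rho/2$ with probability at least $1/(2L)$.

Draw $h+1$ independent points, each the sum of a copy of $x_{J'}$ and a representative of an independent uniform member of $\mathcal T$. By (2.1) and (3.1), the $J'$-part of a point lies in the affine span of the earlier $J'$-parts with probability at most $\alpha^{\delta n/4}\le1/(4L)$. So each point lies in $z+H$ and has a $J'$-part outside that span with conditional probability at least
$$\frac1{4L|\mathcal T|}\ge\frac\rho{64L\gamma}.$$
Add the differences of these points to $V$. On success, $V$ stays in $H$ and gains $h$ dimensions.

**Step 3, alternative (ii).** Let $\varphi$ be the law of $x_I-x'_I$ in $\mathbb C^I/V$. Recall that $\kappa_I\ge\alpha^{2n}$. By (3.4), for each $j\in J'$ there is $z_j\in\mathbb C^I/V$ with $z_j\equiv e_j\pmod H$ and
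$$\varphi(z_j)\ge(1-\eta)\kappa_I-2\alpha^{6n}/\kappa_I\ge(1-2\eta)\kappa_I\ge(1-2\eta)\varphi(0).$$
In particular, $\varphi(0)\ge\varphi(z_j)\ge\gamma\rho/2$.

Apply Lemma 3.1 with $2\eta$ and $\lceil g/2\rceil$. The list $\mathcal L$ can be chosen from $I$ and $V$ alone. As $\lceil g/2\rceil\ge\varepsilon K/4$, a small enough $\eta$ ensures that $|\mathcal L|\le\gamma/\rho$.

The exceptional subspace in Lemma 3.1 has dimension less than $g/2$. It therefore contains $z_j$ for fewer than half of the indices in each of our $g$-tuples. Hence $z_j\in\mathcal L$ for at least $h$ indices $j\in J'$.

Guess $h$ such indices. For each, choose a uniform $z\in\mathcal L$ and add $e_j-z$ to $V$. Given correct indices, $V$ stays in $H$ and gains $h$ dimensions with probability at least $(\rho/\gamma)^h$.

**Conclusion.** Take $c_3\ge c_1+5$, so that $64L\gamma\le1$. Since $\rho\ge2^{-n}$, Step 3 succeeds in either alternative with probability at least $e^{-O(n)}(\rho/(64L\gamma))^h$. The final space has dimension at least $d+h$. As $h\ge\delta n/8$, the score of $H$ is at least
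$$\exp\big(-O(n)-12c_2Kn+(c_3-c_1-5)K\delta n/8\big).$$
For large $c_3$ this exceeds $2^ne^{4Kn}$. By Lemma 2.2, the thick spread subspaces satisfying (3.2) have total probability at most $e^{-4Kn}$. Together with Section 3.3, this proves Lemma 2.5. ∎

## 4. Large corank: proof of Lemma 2.6

Here $k\ge\beta n$. Let $\theta_0=\exp(-2/(\varepsilon^2\beta))$.

### 4.1. Sparse matrices

Suppose that $\theta\le\theta_0$. For a thick $H$, choose $I\subset[n]$ and a flat $F\subset\mathbb C^I$ in a coset of $H$ so as to maximize
$$\mu_I(F)\,\alpha^{(1-\varepsilon)(n-|I|)}\,e^{-\dim F/n}.$$
Write $s=n-|I|$, $d=\dim F$ and $r=|I|-d$. The flat $F$ is stable. Comparison with $I=[n]$ and with $I=\emptyset$ gives
$$\rho(H)\le e\,\mu_I(F)\,\alpha^{(1-\varepsilon)s},\qquad\mu_I(F)\ge e^{-2\theta n}.\tag{4.1}$$
For $j\in I$, compare also with the flat in $\mathbb C^{I\setminus\{j\}}$ spanned by the cube points of $F$ with $x_j=0$, if there are any. This gives
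$$\mathbf P(x_j=0\mid x_I\in F)\le\alpha^\varepsilon\le1-\varepsilon\theta.$$

Let $S\subset I$ be a set of $r$ coordinates determined by the others on $F$, and let $|x_S|$ count the ones in $S$. Deleting these coordinates is injective on $F$, so $\sum_{x\in F}\mu_I(x)\theta^{-|x_S|}\le1$. By Jensen's inequality,
$$\theta^{-\varepsilon\theta r}\le\mathbf E\big[\theta^{-|x_S|}\mid x_I\in F\big]\le e^{2\theta n}.$$
Hence $r\le2n/(\varepsilon\log(1/\theta))\le\varepsilon k$.

Since $d\le n-k$, we have $k-r\le s\le n$, and therefore
$$s(d+k)=s(n+k-r-s)\ge(k-r)n\ge(1-\varepsilon)kn.$$
Apply (2.3) to the direction of $F$, use (4.1), and sum over the possible pairs $(I,F)$:
$$\mathbf P(W\text{ thick})\le(2e)^n\alpha^{(1-2\varepsilon)kn}\sum_I\sum_{F\text{ stable}}\mu_I(F)^{\dim F+1}.$$
By Lemma 2.3(b), the double sum is at most $2^n(n+1)e^{2n}$. Since $\theta k\ge\beta C$, the required bound follows.

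### 4.2. The determinant of a stable flat

For $\theta\ge\theta_0$ we can afford factors $e^{o(n^2)}$. We use the reverse Minkowski theorem of Regev and Stephens-Davidowitz. Determinants of lattices are taken within their spans.

**Theorem 4.1** ([14]). *If a lattice $\Gamma$ has rank at most $n$ and all its sublattices have determinant at least $1$, then $\sum_{y\in\Gamma}e^{-\pi\tau^2|y|^2}\le3/2$, where $\tau=10(\log n+2)$.*

Put $\sigma=1/\log n$ and $\Delta=(\log n)^{4n}$.

**Lemma 4.2.** *If $F\subset\mathbb C^n$ is a $\sigma$-stable flat, then the lattice $\Lambda$ of integer vectors in its direction satisfies $\det\Lambda\le\Delta$.*

*Proof.* Let $T=\log^3n$, and choose a sublattice $\Lambda'\subset\Lambda$, possibly zero, minimizing $T^{-\operatorname{rank}\Lambda'}\det\Lambda'$. It is primitive, and $\det\Lambda'\le T^n$.

Project $\Lambda$ onto the orthogonal complement of $\Lambda'$. By minimality, each sublattice of rank $j$ in the projection has determinant at least $T^j$. Theorem 4.1, after scaling by $T$, shows that the projection has at most $\exp(O(n/\log^4n))$ points of length at most $\sqrt n$.

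The cube points of $F$ therefore lie in at most that many translates of the span of $\Lambda'$. Stability, applied to the heaviest translate, gives
$$s:=\dim F-\operatorname{rank}\Lambda'=O(n/\log^3n).$$
Adding $s$ differences of cube points to $\Lambda'$ produces a sublattice of full rank in $\Lambda$. Thus $\det\Lambda\le T^nn^{s/2}\le\Delta$. ∎

### 4.3. Dense matrices

**Lemma 4.3.** *Let $x^1,\dots,x^p$ be independent samples from $\mu$, with $p\le n$. Let $N$ have rows $x^i-x^1$, $2\le i\le p$. Uniformly in $p$, $r$ and $\theta\le1/2$, the lattice $\ker N\cap\mathbb Z^n$ has rank $r$ and determinant at most $\Delta$ with probability at most $\alpha^{pr}e^{o(n^2)}$.*

*Proof.* Condition on $x^1$. The columns of $N$ are then independent. Each lies in a fixed translate of $\{0,1\}^{p-1}$ and takes any given value with probability at most $\alpha^{p-1}$.

Let $N_j$ consist of the first $j$ columns, and put $U_j=\ker N_j\cap\mathbb Z^j$. If column $j$ is independent of the earlier ones, then $U_j=U_{j-1}$. Otherwise $U_j=U_{j-1}\oplus\mathbb Z(u,q)$ for some $u\in\mathbb Z^{j-1}$ and some integer $q\ge1$.

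Let $\Gamma$ be the projection of $\mathbb Z^{j-1}$ onto the orthogonal complement of $U_{j-1}$, and let $w\in\Gamma$ be the image of $u$. Then
$$\frac{\det U_j}{\det U_{j-1}}=\sqrt{q^2+|w|^2},\qquad\text{column }j=-N_{j-1}w/q.$$
Put $R=e^{\sqrt{\log n}}$. On our event, $\det U_j\le\Delta$ for every $j$. Moreover, all but $\log\Delta/\log R=o(n)$ of the $r$ dependent columns have $q,|w|\le R$.

Fix the first $j-1$ columns, with $\det U_{j-1}\le\Delta$, and fix $q\le R$. Let $\mathcal Y$ be the set of possible values of column $j$ that have the form $-N_{j-1}w/q$ with $w\in\Gamma$ and $|w|\le R$. We claim that $|\mathcal Y|\le e^{o(n)}$.

Since $U_{j-1}$ is primitive, $\det\Gamma=1/\det U_{j-1}\ge1/\Delta$. Also $\Gamma$ is generated by vectors of length at most $1$, so its covering radius is at most $\sqrt n/2$. Comparing the volumes of Voronoi cells with that of a ball gives
$$\#\{w\in\Gamma:|w|\le2R\sqrt n\}\le(O(R))^n\Delta=\exp\big(O(n\sqrt{\log n})\big).\tag{4.2}$$

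Suppose that $\mathcal Y$ realizes all $2^v$ patterns on some $v$ coordinates. For each pattern, fix a vector $w$ producing it. Draw $n$ independent uniform patterns, and add their vectors with independent random signs. The sum has length at most $2R\sqrt n$ with probability at least $3/4$.

On the other hand, given the signs, the $v$ chosen coordinates of its image under $-N_{j-1}/q$ are independent shifted Binomial$(n,1/2)$ variables. So the sum takes no value with probability greater than $n^{-v/2}$. By (4.2), $v=O(n/\sqrt{\log n})$. For the largest such $v$, the Sauer–Shelah lemma [15] gives $|\mathcal Y|\le\sum_{i\le v}\binom ni=e^{o(n)}$, as claimed.

Thus $r-o(n)$ columns lie in lists of size $Re^{o(n)}=e^{o(n)}$ determined by the earlier columns. Summing over their positions, the probability is at most
$$2^ne^{o(n^2)}\alpha^{(p-1)(r-o(n))}=\alpha^{pr}e^{o(n^2)}.\qquad∎$$

We now finish the proof of Lemma 2.6. If $W$ is thick, one of its cosets contains a $\sigma$-stable flat $F$ with $\rho(W)\le e^{\sigma n}\mu(F)$. By (2.3),
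$$\mathbf P(W\text{ thick})\le2^ne^{\sigma n^2}\sum_{d\le n-k}\ \sum_{\substack{F\ \sigma\text{-stable}\\ \dim F=d}}\mu(F)^{d+k}.$$
Fix $d$, and put $p=d+k$ and $r=n-d$. By Lemma 2.3(b), $p$ samples have affine span $F$ with probability at least $e^{-2n}\mu(F)^p$. These events are disjoint for distinct $F$.

A primitive sublattice of $\mathbb Z^n$ has the same determinant as its orthogonal lattice. So by Lemma 4.2, each of these events implies the event of Lemma 4.3. The inner sum is therefore at most $\alpha^{pr}e^{o(n^2)}$.

Finally, $pr=(d+k)(n-d)\ge kn$. Hence $\mathbf P(W\text{ thick})\le\alpha^{kn}e^{o(n^2)}$. This suffices, since $\theta k\ge\theta_0\beta n$. ∎

## 5. Rectangular dictionaries and Theorem 1.2

*Proof of Theorem 1.2.* Permute the rows so that
$$[A\ B]=\begin{pmatrix}A_1&B_1\\A_2&B_2\end{pmatrix}$$
with $A_1$ invertible of order $m$. This matrix has the same corank as $B_2-A_2A_1^{-1}B_1$. Given $B_1$, the latter is a $\theta$-random $n\times n$ matrix, and Theorem 1.3 applies. ∎

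To verify sharpness, take the coordinate dictionary of the introduction. The corank is at least the number of zero rows of $B_2$, which is Binomial$(n,\alpha^n)$. If the bound in Theorem 1.2 is at most $1$, then $n\alpha^n\le k$. So for $\theta n\ge2/\varepsilon$,
$$\mathbf P\big(\operatorname{corank}[A\ B]\ge k\big)\ge\binom nk\alpha^{kn}(1-\alpha^n)^n\ge\binom nk\alpha^{kn}e^{-2k}\ge\binom nk\alpha^{(1+\varepsilon)kn}.$$

Fix $c>0$. If $\theta\le(1-c)\log n/n$, this example has a zero row with probability $1-o(1)$. If $(1+c)\log n/n\le\theta\le1/2$, Theorem 1.2 shows that $[A\ B]$ is invertible with probability $1-o(1)$, uniformly in $A$. In particular, the augmenting matrix in [11] may be drawn from the Bernoulli-subgaussian model at this density, provided that the subgaussian factor has no atom at zero.

### Concluding remarks

Characteristic zero is essential, since a uniform matrix over $\mathbb F_2$ is singular with probability bounded away from zero. The restriction $\theta\le1/2$ enters through Lemma 2.1, and we do not determine the rate for $\theta>1/2$. Nor do we determine the lower-order factors hidden by $\varepsilon$.
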